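\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\T}{^\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\lev}{\mathrm{lev}_\rho(\beta)}
\newcommand{\tmin}{\tau_{\beta\min}}
\newcommand{\tmax}{\tau_{\beta\max}}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Convergence Proof for the\\ Scale-Shape Dual Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

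\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Barnfield, Burke,
Friedlander, and Hoheisel that their damped inexact Newton method for
entropy-regularized least squares converges linearly from every starting point,
and superlinearly or quadratically near the solution. A single monotonicity
inequality shows that the level sets of the residual are compact, bounds the
inverse Jacobian, and bounds the error by the residual. A single Taylor estimate
then gives termination of the line search, the global rate, and the local rates.
The algorithm and its hypotheses are unchanged, and the constants are at least
as good as the original ones. As a by-product, we obtain an iteration bound that
is polynomial in the reciprocal of the regularization parameter.
\end{abstract}

\section{Introduction}

Maximum-entropy methods reconstruct a nonnegative signal from indirect, noisy
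measurements by trading fit to the data against entropy relative to a prior.
They are used, for instance, in the analytic continuation of quantum Monte Carlo
data~\cite{Chuna}. With data $A\in\rr^{m\times n}$, $b\in\rr^m$, $c\in\rr^n$, a
prior $q\in\rr^n_{++}$, and a weight $\lambda>0$, the problem is
\begin{equation}\label{eq:primal}
  \min_{x\in\rr^n_+}\ \psi_p(x):=\frac1{2\lambda}\norm{Ax-b}^2+\ip{c,x}
  +\sum_{j=1}^n x_j\log\frac{x_j}{q_j},
\end{equation}
where $0\log0=0$. Vector norms are Euclidean and matrix norms are spectral.

Barnfield, Burke, Friedlander, and Hoheisel~\cite{BBFH} treat the total mass
of~$x$ as a separate variable in the dual of~\eqref{eq:primal}, and they solve
the resulting equation $F(z)=0$ by a safeguarded inexact Newton method. Their
main result~\cite[Theorem~5.1]{BBFH} gives an explicit global linear rate,
$O(\log\eps^{-1})$ iteration complexity, and fast local convergence. Its proof
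passes through eight lemmas on level sets, Jacobians, and step sizes. We show
that one inequality for~$F$ and one estimate for a Newton step suffice.

\paragraph{Contributions}
Section~\ref{sec:monotone} derives the global properties of~$F$ from a
monotonicity inequality. Section~\ref{sec:algorithm} recalls the algorithm, and
Section~\ref{sec:bounds} proves the one-step estimate. The convergence theorem
follows in Section~\ref{sec:convergence} (Theorem~\ref{thm:main}), and
Remark~\ref{rem:compare} checks it against the original statement, constants
included. The proof uses only calculus and linear algebra, and no result
of~\cite{BBFH}. Section~\ref{sec:explicit} is not needed for the theorem. It
bounds the constants in closed form and proves an
$O(\lambda^{-3}+\log\eps^{-1})$ iteration count.

\subsection{The scale-shape system}

Let $A_j$ be the $j$th column of~$A$, and set
\[
  h(y):=\log\sum_{j=1}^n q_je^{\ip{A_j,y}-c_j},\qquad
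  p_j(y):=q_je^{\ip{A_j,y}-c_j-h(y)}.
\]
Then $p(y)$ is a positive probability vector and $\nabla h(y)=Ap(y)$. A point
$z=(y,\tau)$ of $\Omega:=\rr^m\times\rr_{++}$ represents the primal vector
$\tau p(y)$, which has scale~$\tau$ and shape~$p(y)$. The dual objective
of~\cite{BBFH} is
$\phi_d(y,\tau)=\ip{b,y}-\frac\lambda2\norm y^2-\tau h(y)+\tau\log\tau$. Its
gradient, which is smooth on~$\Omega$, and the merit function are
\begin{equation}\label{eq:F}
  F(y,\tau):=\begin{bmatrix} b-\lambda y-\tau\nabla h(y)\\
  1+\log\tau-h(y)\end{bmatrix},\qquad \rho(z):=\norm{F(z)}.
\end{equation}
We write $\lev:=\{z\in\Omega\mid\rho(z)\le\beta\}$. Since $\phi_d$ is concave
in~$y$ and convex in~$\tau$, its saddle points in~$\Omega$ are the zeros of~$F$.

\subsection{Monotonicity and the one-step estimate}

The first simplification is to compare $F$ at two points after reversing the
sign of its first block. The terms that couple $y$ and~$\tau$ then have a
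favorable sign and can be discarded, leaving a lower bound in which $A$, $b$,
$c$, and $q$ do not appear. This replaces three separate arguments
in~\cite{BBFH}: the entropy and Lambert~$W$ estimates for the level sets, the
interlacing and inertia analysis of the Jacobian, and the summation of step
lengths that bounds the error.

The second is to examine only those trial steps that the line search is certain
to accept. These never leave the initial level set, so nothing needs to be known
about $F$ outside that compact set. The bounds on rejected trial points, the
enlarged level set that contains them, and the Lipschitz estimates on strips all
become unnecessary. So do the separate arguments for termination of the line
search and for the local rates.

\subsection{Related work}

The formulation, the algorithm, and the theorem are due to~\cite{BBFH}, which
contains the only proof we know of. The compactness of the level sets and the
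bound on $DF^{-1}$ were also first proved there. We keep that paper's short
arguments for the Lipschitz constant of~$p$ and for the primal error. An earlier
method of Chuna et al.~\cite{Chuna} finds the scale by an outer search.

Our tools are classical. Rockafellar~\cite{Rockafellar} showed that a sign change
turns the gradient of a saddle function into a monotone operator, and
Lemma~\ref{lem:monotone} is a quantitative instance of this. Boyd and
Vandenberghe~\cite[\S\S10.3.3--10.3.4]{BV} analyze exact Newton steps with
backtracking on the residual norm, including for convex--concave games. They
assume a closed level set on which the Jacobian is Lipschitz and has a bounded
inverse. We take from them the first-exit argument in Lemma~\ref{lem:step} and
the two-phase count in Proposition~\ref{prop:poly}; see also Polyak and
Tremba~\cite{PT}. Local rates under forcing sequences go back to Dembo,
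Eisenstat, and Steihaug~\cite{DES}, and backtracking for inexact Newton steps to
Eisenstat and Walker~\cite{EW}. What we add is the observation that one
inequality supplies all the global information that this kind of analysis
requires, although $\phi_d$ is not strongly convex in~$\tau$.

\section{Monotonicity of the scale-shape dual}\label{sec:monotone}

Differentiation gives $Dp=SA\T$ and $\nabla^2h=ASA\T$, where
$S:=\Diag(p)-pp\T$. In row~$j$ of~$S$, the diagonal entry and the sum of the
moduli of the other entries both equal $p_j(1-p_j)\le\frac14$. By Ger\v{s}gorin's
theorem, $0\preceq S\preceq\frac12I$. Thus $h$ is convex and $p$ is
$\frac12\norm A$-Lipschitz.

\begin{lemma}[Monotonicity inequality]\label{lem:monotone}
For all $z=(y,\tau)$ and $z'=(y',\tau')$ in~$\Omega$,
\begin{equation}\label{eq:monotone}
  \lambda\norm{y-y'}^2+(\tau-\tau')\log(\tau/\tau')
  \le\norm{F(z)-F(z')}\,\norm{z-z'}.
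\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:F}, the inner product of $F(z)-F(z')$ with $(y'-y,\ \tau-\tau')$
equals the left side of~\eqref{eq:monotone} plus
\[
  \tau\bigl[h(y')-h(y)-\ip{\nabla h(y),y'-y}\bigr]
  +\tau'\bigl[h(y)-h(y')-\ip{\nabla h(y'),y-y'}\bigr].
\]
Both brackets are nonnegative because $h$ is convex. Now apply the
Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[Error bound, compactness, and solvability]\label{prop:F}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:inverse}
For all $z,z'\in\Omega$, the Jacobian $DF(z)$ is invertible, and
\[
  \norm{z-z'}\le\max\{\lambda^{-1},\tau,\tau'\}\,\norm{F(z)-F(z')},\qquad
  \norm{DF(z)^{-1}}\le\max\{\lambda^{-1},\tau\}.
\]
\item\label{it:compact}
For every $\beta\ge0$, the set $\lev$ is compact.
\item\label{it:zero}
$F$ has exactly one zero $z^*=(y^*,\tau^*)$, and $x^*:=\tau^*p(y^*)$ is the
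unique solution of~\eqref{eq:primal}.
\end{enumerate}
\end{proposition}

\begin{proof}
Part~\ref{it:inverse}. By the mean value theorem for the logarithm, the left
side of~\eqref{eq:monotone} is at least
$\norm{z-z'}^2/\max\{\lambda^{-1},\tau,\tau'\}$. This gives the first bound. Put
$z'=z+td$ in it, divide by~$t$, and let $t\downarrow0$. The result is
$\norm d\le\max\{\lambda^{-1},\tau\}\norm{DF(z)d}$ for every~$d$, which gives
invertibility and the second bound.

Part~\ref{it:compact}. We may assume that the set is nonempty, and we fix a
point $z'$ in it. For $z\in\lev$, the right side of~\eqref{eq:monotone} is at
most $2\beta(\norm{y-y'}+|\tau-\tau'|)$. Completing the square gives
\begin{equation}\label{eq:level}
  \lambda\bigl(\norm{y-y'}-\beta/\lambda\bigr)^2
  +|\tau-\tau'|\bigl(|\log(\tau/\tau')|-2\beta\bigr)\le\beta^2/\lambda .
\end{equation}
The second term tends to $+\infty$ as $\tau\downarrow0$ and as $\tau\to\infty$.
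Hence $\tau$ stays in a compact subinterval of $\rr_{++}$, and
then~\eqref{eq:level} also bounds~$y$. So $\lev$ lies in a compact subset
of~$\Omega$, in which it is closed because $\rho$ is continuous.

Part~\ref{it:zero}. By Part~\ref{it:compact}, $\rho^2$ has a minimizer $z^*$ in
the open set~$\Omega$. There $DF(z^*)\T F(z^*)=0$. By Part~\ref{it:inverse},
$F(z^*)=0$, and there is no other zero. The two blocks of this equation give
\[
  Ax^*-b=-\lambda y^*,\qquad
  1+\log(x^*_j/q_j)=\ip{A_j,y^*}-c_j\quad(j=1,\dots,n).
\]
Therefore the gradient of the strictly convex function $\psi_p$ vanishes at
$x^*\in\rr^n_{++}$.
\end{proof}

\section{The damped inexact Newton iteration}\label{sec:algorithm}

Let $\tmin>0$ and $\tmax$ be the least and greatest values of~$\tau$ on the
compact set $\lev$. The following method is Algorithm~3.1 of~\cite{BBFH}. We
write $z^k=(y^k,\tau_k)$ and $\rho_k:=\rho(z^k)$.

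\begin{algo}[Safeguarded inexact Newton]\label{alg}
Choose $\eps\ge0$, $\mu,\gamma\in(0,1)$, $\bar\eta\in[0,1)$, and
$\{\eta_k\}\subset[0,\bar\eta]$. Choose also $z^0\in\Omega$,
$\beta>\beta_0:=\rho_0$, and $\hat\tau\in(0,\tmin]$. For $k=0,1,\dots$:
\begin{enumerate}[1.]
\item Stop if $\rho_k=0$, or if $k\ge1$ and $\rho_k\le\eps$.
\item Pick any $d^k=(\Delta y^k,\Delta\tau_k)$ with
\begin{equation}\label{eq:inexact}
  \norm{F(z^k)+DF(z^k)d^k}\le\eta_k\rho_k .
\end{equation}
\item Let $\bar\alpha_k$ be the largest $t\in[0,1]$ with
$\tau_k+t\Delta\tau_k\ge\hat\tau/2$.
\item Let $\alpha_k$ be the first of
$t=\bar\alpha_k,\ \gamma\bar\alpha_k,\ \gamma^2\bar\alpha_k,\dots$ for which
\begin{equation}\label{eq:armijo}
  \rho(z^k+td^k)\le\bigl(1-\mu t(1-\eta_k)\bigr)\rho_k .
\end{equation}
\item Set $z^{k+1}:=z^k+\alpha_kd^k$.
\end{enumerate}
\end{algo}

The primal iterates are $x^k:=\tau_kp(y^k)$. The tolerance $\eps$ only decides
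where the sequence is cut off, and statements about iterates refer to those that
are generated.

\section{The one-step bound}\label{sec:bounds}

\paragraph{Standing setup}
Fix the inputs of Algorithm~\ref{alg}, and define
\[
  \kappa:=\max\{\lambda^{-1},\tmax\},\qquad
  M:=\max_{z\in\lev}\norm{DF(z)^{-1}},\qquad
  L:=\max_{z\in\lev,\ \norm v=1}\norm{D^2F(z)[v,v]}.
\]
Proposition~\ref{prop:F} gives $M\le\kappa$ and $L<\infty$. Also $L>0$, because
of the term $\log\tau$ in~$F$. Put
\[
  C:=2LM^2,\qquad r:=(1-\mu)(1-\bar\eta)/C .
\]

\begin{lemma}[One-step estimate]\label{lem:step}
Suppose that $0<\rho_k<\beta$. Then iteration~$k$ is well defined, and the
following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:direction}
$\norm{d^k}\le(1+\bar\eta)M\rho_k$ and
$\bar\alpha_k\ge\min\{1,\hat\tau/(2\norm{d^k})\}$.
\item\label{it:taylor}
For $0\le t\le t_k:=\min\{\bar\alpha_k,r/\rho_k\}$,
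\begin{equation}\label{eq:step}
  \rho(z^k+td^k)\le\bigl(1-t(1-\eta_k)\bigr)\rho_k+Ct^2\rho_k^2
  \le\bigl(1-\mu t(1-\eta_k)\bigr)\rho_k .
\end{equation}
\item\label{it:alpha}
$\alpha_k\ge\min\{\bar\alpha_k,\gamma r/\rho_k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~\ref{it:direction}. Since $DF(z^k)$ is invertible, \eqref{eq:inexact} has a
solution. Every solution is nonzero and satisfies
$\norm{DF(z^k)d^k}\le(1+\bar\eta)\rho_k$, which gives the first bound. Since
$\tau_k\ge\hat\tau$, a move of length at most $\hat\tau/2$ leaves the scale at
least $\hat\tau/2$, which gives the second.

Part~\ref{it:taylor}. The second inequality in~\eqref{eq:step} holds because
$Ct\rho_k\le Cr\le(1-\mu)(1-\eta_k)$. If the segment from $z^k$ to $z^k+td^k$
lies in $\lev$, then Taylor's formula gives
\[
  F(z^k+td^k)=(1-t)F(z^k)+t\bigl(F(z^k)+DF(z^k)d^k\bigr)+R,\qquad
  \norm R\le\tfrac12Lt^2\norm{d^k}^2\le Ct^2\rho_k^2,
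\]
and the first inequality follows from~\eqref{eq:inexact}. The segment does lie
in $\lev$ for every $t\le t_k$. Indeed, $t\mapsto\rho(z^k+td^k)$ is continuous on
$[0,\bar\alpha_k]$ and starts below~$\beta$. If it reached $\beta$ on $[0,t_k]$,
then~\eqref{eq:step} would apply at the first such~$t$ and give
$\beta\le\rho_k$, a contradiction.

Part~\ref{it:alpha}. By Part~\ref{it:taylor}, a trial value $t\le\bar\alpha_k$
can be rejected only if $t>r/\rho_k$. So the backtracking stops, and either
$\alpha_k=\bar\alpha_k$ or $\alpha_k/\gamma>r/\rho_k$.
\end{proof}

\section{Convergence}\label{sec:convergence}

We state the rate for arbitrary upper bounds $\hat M\ge M$, $\hat L\ge L$, and
$\hat\delta\ge\sup_k\norm{d^k}$ with $\hat\delta>0$, so that it covers the
choices made in~\cite{BBFH}. For example, $\hat M=\kappa$ and
$\hat\delta=(1+\bar\eta)\kappa\beta$ are always valid. Set
\begin{equation}\label{eq:constants}
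  \hat\alpha:=\min\Bigl\{1,\frac{\hat\tau}{2\hat\delta}\Bigr\},\qquad
  \alpha^*:=\frac{(1-\mu)(1-\bar\eta)}{1+2\hat L\hat M^2\beta},\qquad
  \nu:=1-\mu(1-\bar\eta)\min\{\hat\alpha,\gamma\alpha^*\}.
\end{equation}
Then $\nu\in(0,1)$.

\begin{theorem}[Global and local rates]\label{thm:main}
Algorithm~\ref{alg} is well defined, and its iterates satisfy
\begin{equation}\label{eq:linear}
  \rho_{k+1}\le\nu\rho_k\qquad\text{for all }k\ge0 .
\end{equation}
With $e_k:=\norm{z^k-z^*}$, the following also hold.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item\label{it:complexity}
Iteration complexity. We have $\rho_k\le\beta_0\nu^k$ and
$e_k\le\kappa\beta_0\nu^k$. Hence, for $\eps\in(0,\beta_0)$,
\[
  \rho_k\le\eps\ \text{ if }\ k\ge\frac{\log(\beta_0/\eps)}{\log(1/\nu)},
  \qquad
  e_k\le\eps\ \text{ if }\ k\ge\frac{\log(\kappa\beta_0/\eps)}{\log(1/\nu)}.
\]
\item\label{it:local}
Asymptotic rates. Let $\eps=0$. Either the algorithm stops at~$z^*$, or
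$z^k\to z^*$ and $\alpha_k=1$ for all large~$k$. In the second case:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\eta_k\to0$, then $e_{k+1}/e_k\to0$;
\item if $\eta_k=O(\rho_k^\sigma)$ with $0<\sigma\le1$, then
$e_{k+1}=O(e_k^{1+\sigma})$.
\end{enumerate}
\item\label{it:primal}
Primal iterates. We have $\norm{x^k-x^*}\le(\frac12\tau^*\norm A+1)\,e_k$. Up to
this factor, every bound on $e_k$ above therefore holds for the primal error.
\end{enumerate}
\end{theorem}

\begin{proof}
By induction, $\rho_k\le\beta_0<\beta$ and Lemma~\ref{lem:step} applies at every
iteration. It gives $\bar\alpha_k\ge\hat\alpha$, and also
$r/\rho_k\ge r/\beta\ge\alpha^*$. Hence
$\alpha_k\ge\min\{\hat\alpha,\gamma\alpha^*\}$, and~\eqref{eq:armijo}
yields~\eqref{eq:linear}.

Part~\ref{it:complexity}. Iterating~\eqref{eq:linear} gives
$\rho_k\le\beta_0\nu^k$. Both $z^k$ and $z^*$ lie in $\lev$, so
$e_k\le\kappa\rho_k$ by Proposition~\ref{prop:F}\ref{it:inverse}.

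Part~\ref{it:local}. If the algorithm stops, then $\rho_k=0$ and $z^k=z^*$.
Otherwise $\rho_k$, $e_k$, and $d^k$ tend to zero, so Lemma~\ref{lem:step} gives
$\alpha_k=\bar\alpha_k=t_k=1$ for all large~$k$. Moreover $\rho_k=O(e_k)$,
because $F$ is differentiable at its zero~$z^*$. Taking $t=1$
in~\eqref{eq:step}, we obtain
\[
  e_{k+1}\le\kappa\rho_{k+1}\le\kappa(\eta_k+C\rho_k)\rho_k
  =O(\eta_ke_k+e_k^2),
\]
which proves both rates.

Part~\ref{it:primal}. Write
$x^k-x^*=\tau^*\bigl(p(y^k)-p(y^*)\bigr)+(\tau_k-\tau^*)p(y^k)$. The bound
follows because $p$ is $\frac12\norm A$-Lipschitz and $\norm{p(y^k)}\le1$.
\end{proof}

\begin{remark}[Comparison with the original constants]\label{rem:compare}
In~\cite{BBFH}, $\hat M$ is the supremum of $\norm{DF^{-1}}$ over a strip
containing $\lev$. The constant $\hat L$ is a Lipschitz constant of $DF$ on a
strip whose interior contains $\lev$, and $\hat\delta$ is the supremum of the
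lengths of the inexact Newton directions at points of $\lev$. By definition,
these are valid choices in~\eqref{eq:constants}. With
$\hat\eta:=1-(1-\bar\eta)\hat\alpha$, the rate and the error constant
of~\cite[Theorem~5.1]{BBFH} are
\[
  \hat\nu=1-\mu(1-\hat\eta)\min\{\hat\alpha,\gamma\alpha^*\}\ \ge\ \nu,
  \qquad
  K=\frac{\kappa(1+\bar\eta)\beta_0}{1-\hat\nu}\ \ge\ \kappa\beta_0 .
\]
Theorem~\ref{thm:main} thus gives $\rho_{k+1}\le\hat\nu\rho_k$ and
$e_{k+1}\le K\hat\nu^k$, and with them both iteration counts stated there. The
definition of $\hat\alpha$ in~\cite[Lemma~4.3]{BBFH} takes $\hat\alpha=1$ at a
step with $\bar\alpha_k=1$. This is covered as well, since our proof
of~\eqref{eq:linear} at step~$k$ uses only $\hat\alpha\le\bar\alpha_k$.
\end{remark}

\begin{remark}[Range of the exponent]
The range of the exponent in Part~\ref{it:local}(ii) is left implicit
in~\cite{BBFH}. The restriction $\sigma\le1$ is necessary. Take $m=n=1$,
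$A=b=c=0$, and $q=\exp(1)$, so that $F(y,\tau)=(-\lambda y,\log\tau)$. Let
$y^0=0$, $\tau_0<1$, and $\eta_k\equiv0$. Then $\tau_k<1$ for all~$k$, and
eventually $\tau_{k+1}=\tau_k(1-\log\tau_k)$. Hence $e_{k+1}/e_k^2\to\frac12$.
\end{remark}

\section{Explicit constants}\label{sec:explicit}

Theorem~\ref{thm:main} accepts any valid estimates of $\tmin$, $\tmax$, and~$L$,
including those of~\cite[Lemmas~3.1 and~4.4]{BBFH}. The next lemma gives
estimates directly, so that $\hat\tau$ and $\nu$ can be computed from this paper
alone. Let $a:=\max_j\norm{A_j}$. The moment formulas that we use for the
derivatives of~$h$ are standard; compare~\cite[Theorem~5.1]{PMADG}.

\begin{lemma}[Closed-form bounds]\label{lem:explicit}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:scale}
$\tmin\ge\tau_0\exp\bigl(-1-2\beta-2\beta^2/(\lambda\tau_0)\bigr)$ and
$\tmax\le\tau_0\exp(1+2\beta)+\beta^2/\lambda$.
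\item\label{it:second}
For $z=(y,\tau)\in\Omega$ and $d=(u,s)\in\rr^m\times\rr$,
\begin{equation}\label{eq:second}
  \norm{D^2F(z)[d,d]}\le
  2a^3\tau\norm u^2+a^2\norm u\sqrt{4s^2+\norm u^2}+s^2/\tau^2 .
\end{equation}
In particular, $L\le2a^3\tmax+\sqrt2\,a^2+\tmin^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~\ref{it:scale}. Let $z\in\lev$. If $|\log(\tau/\tau_0)|\le1+2\beta$, then
$\tau$ satisfies both bounds. Otherwise~\eqref{eq:level} with $z'=z^0$ gives
$|\tau-\tau_0|\le\beta^2/\lambda$. In this case $|\tau-\tau_0|\ge\tau_0/2$,
so~\eqref{eq:level} also gives
$|\log(\tau/\tau_0)|\le2\beta+2\beta^2/(\lambda\tau_0)$.

Part~\ref{it:second}. Let $X_j:=A_j-Ap(y)$, so that $\norm{X_j}\le2a$ and
$\sum_jp_jX_j=0$. The derivative of $p_j$ along~$u$ is $p_j\ip{X_j,u}$.
Differentiating~\eqref{eq:F} twice gives
\[
  -D^2F(z)[d,d]=
  \begin{bmatrix}\tau\sum_jp_j\ip{X_j,u}^2X_j\\ 0\end{bmatrix}
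  +\begin{bmatrix}2s\,\nabla^2h(y)u\\ \ip{u,\nabla^2h(y)u}\end{bmatrix}
  +\begin{bmatrix}0\\ s^2/\tau^2\end{bmatrix}.
\]
A variance is at most a second moment, so
$\ip{u,\nabla^2h(y)u}=\sum_jp_j\ip{X_j,u}^2\le a^2\norm u^2$, and hence
$\norm{\nabla^2h(y)}\le a^2$. This proves~\eqref{eq:second}. If $\norm d=1$, then
$4s^2\norm u^2\le1$ and $\norm u^4\le1$, which gives the bound on~$L$.
\end{proof}

Our lower bound on $\tmin$ decays exponentially in $1/\lambda$. So does the
Lambert~$W$ bound of~\cite{BBFH} when $A\ne0$, and either one leads to an
exponentially large iteration count. The loss can be avoided by measuring
$\Delta\tau_k$ relative to~$\tau_k$, as one does for logarithmic barriers.

\begin{proposition}[Complexity without a lower bound on the scale]\label{prop:poly}
Let $C_0:=10(1+a\kappa)^3$ and $r_0:=(1-\mu)(1-\bar\eta)/C_0$. Then $\alpha_k=1$
whenever $0<\rho_k\le r_0$. For $\eps\in(0,\beta_0)$,
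\[
  \rho_k\le\eps\qquad\text{if}\qquad
  k\ge\frac1{\mu(1-\bar\eta)}
  \Bigl(\frac{\beta_0}{\gamma r_0}+\log\frac{\beta_0}\eps\Bigr).
\]
\end{proposition}

\begin{proof}
Write $d^k=(u,s)$ and $\omega:=2(1+a\kappa)\rho_k$.
Lemma~\ref{lem:step}\ref{it:direction} gives $\norm u\le2\kappa\rho_k$. The last
component of $DF(z^k)d^k$ is $s/\tau_k-\ip{Ap(y^k),u}$, and it has modulus at
most $2\rho_k$. Since $\norm{Ap(y^k)}\le a$, it follows that
\[
  a\norm u\le\omega,\qquad |s|\le\omega\tau_k .
\]
Let $0\le t\le\min\{1,r_0/\rho_k\}$. Then $t\omega\le\frac12$, so
$\tau_k+ts\in[\frac12\tau_k,\frac32\tau_k]$. Hence $t\le\bar\alpha_k$,
and~\eqref{eq:second} gives
\[
  \norm{D^2F(z^k+td^k)[d^k,d^k]}
  \le3a\tau_k\omega^2+(2a\tau_k+1)\omega^2+4\omega^2\le2C_0\rho_k^2 .
\]
By Taylor's formula, \eqref{eq:step} holds for these~$t$ with $C_0$ in place
of~$C$.

If $\rho_k>r_0$, we conclude that $\alpha_k\ge\gamma r_0/\rho_k$, and so
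$\rho_{k+1}\le\rho_k-\mu(1-\bar\eta)\gamma r_0$. There are at most
$\beta_0/(\mu(1-\bar\eta)\gamma r_0)$ such iterations. At every other iteration,
$\alpha_k=1$ and $\rho_{k+1}\le\exp(-\mu(1-\bar\eta))\rho_k$.
\end{proof}

If $y^0=0$, then $\beta_0$ does not depend on~$\lambda$. Fix $\tau_0$, $\beta$,
$\mu$, $\gamma$, $\bar\eta$, and the data $A,b,c,q$, and let $\lambda\downarrow0$.
Lemma~\ref{lem:explicit}\ref{it:scale} gives $\kappa=O(\lambda^{-1})$. In exact
arithmetic, Algorithm~\ref{alg} therefore stops after
$O(\lambda^{-3}+\log\eps^{-1})$ iterations, uniformly over all admissible
safeguards~$\hat\tau$.

\end{document}
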